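\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Lifetime and minimal depletion probability\\ of time-consistent pension policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
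A pay-as-you-go pension policy that is optimal for a consistent dynamic utility may deplete the buffer fund in finite time. This paper asks how long such a policy can last, when the social planner may use any nonnegative, concave and continuously differentiable criterion. The filtration is Brownian, and the sustainability bound is a fund paying the minimum pension. For general pensioners' utilities, a policy can last forever only on an explicit event, and under bounds on risk aversion the probability of this event can be approached. For pensioners with power utility of risk aversion $\theta\in]0,1[$, in any incomplete It\^o market, we characterize the survival curves that can be approached from a given initial fund and pension. The characterization is a duality with a game of consumption and stopping. With constant coefficients, the minimal probability of a finite lifetime is computed explicitly.
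\end{abstract}

\section*{Introduction}

A buffer fund lets a pay-as-you-go (PAYG) scheme spread demographic and financial shocks over several generations. Since the scheme has no terminal date, Hillairet, Kaaka\"i and Mrad \cite{HKM} describe its social planner by a forward dynamic utility, in the sense of \cite{MZ,EM,EHM}. They derive the optimal investment and pension under a minimum guarantee and a lower bound on the fund. For power utilities, they find that the policy is only defined up to a stopping time. At that time the fund reaches its bound, and the scheme has to be reformed.

The depletion time depends on the volatility of the planner's utility. This volatility is a free input of the forward approach: neither the market nor the pensioners' preferences determine it. We therefore ask the following question. \emph{Given today's fund and today's pension, how long can the scheme last under the most favorable time-consistent criterion, and how small can the probability of a reform be made?} We call \emph{lifetime} a stopping time up to which the criterion is consistent and the fund stays above its bound.

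Earlier work, to our knowledge, treats the volatility as given. In \cite{HKM} the depletion time is written as the first passage time of an integral that involves it. Bensaid, Matoussi and Zariphopoulou \cite{BMZ} obtain a pathwise viability condition of the same type for forward Epstein--Zin preferences. K\"allblad \cite{Kal} characterizes forward criteria with consumption and zero volatility. On the other hand, the literature on minimal ruin probabilities \cite{Bro,You,BY} optimizes the portfolio for an exogenous consumption rule. That covers our question in a complete market, where time consistency determines all future pensions from the present one. In an incomplete market the pension is itself controlled, through the state price density that the criterion selects.

Our contribution is threefold. Firstly, for general pensioners' utilities, including those for which the guarantee binds, the lifetime can be infinite only if an integral along the growth optimal portfolio converges. Under bounds on risk aversion, and if the initial pension is free, the probability of this event is the supremum of the survival probabilities (Theorem \ref{ThEvent}).

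Secondly, we fix the initial fund and pension, and take pensioners with power utility of risk aversion $\theta\in]0,1[$. In any incomplete It\^o market, we give a dual formula for the best expected value of every bounded, nonincreasing, right-continuous penalty on the lifetime. We also characterize the survival curves that can be approached (Theorem \ref{ThDual}). This is the main result. It requires neither a Markov structure nor finiteness of the infinite-horizon value. It also shows that the power criteria of \cite{HKM} do as well as all other criteria, up to an arbitrarily small error. A duality between ruin and a game of control and stopping appears in \cite{BY}, for a Markov model with exogenous consumption. The game found here is different, and so is the conjugate variable, which is a preference weight rather than wealth.

Thirdly, with constant coefficients we compute the minimal probability of a finite lifetime (Theorem \ref{ThExplicit}). The formula shows that unhedgeable noise can strictly improve on the complete market value.

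Section \ref{SecModel} recalls the model, and Section \ref{SecCrit} defines time-consistent policies. Section \ref{SecMain} states and proves the two general theorems. Section \ref{SecAppl} treats constant coefficients.

\section{The model}\label{SecModel}

The filtration $(\cF_t)$ is the augmented filtration of an $n$-dimensional Brownian motion $W$, and all processes are progressively measurable. A property holds \emph{locally on $[0,\tau[$} if it holds up to each of a sequence of bounded stopping times $\tau_k<\tau$ increasing to $\tau$. We write $L^2_{loc}$ for the $\mathbb R^n$-valued processes that are a.s.\ square integrable on bounded intervals, and $\mathcal E$ for the stochastic exponential.

\subsection{Pension system and buffer fund}

The market has short rate $r$, which is a.s.\ locally integrable. Portfolio volatilities range over a $d$-dimensional subspace $\cR_t\subset\mathbb R^n$, and the risk premium $\eta\in L^2_{loc}$ takes values in $\cR$. The market is incomplete if $d<n$. The superscripts $\cR$ and $\perp$ denote the projections on $\cR_t$ and $\cR_t^\perp$.

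The fund $F$ receives the contributions and pays the pensions $\rho_tP^{min}_t$, where $P_t^{min}>0$ is the guaranteed amount. Adequacy means $\rho\ge1$, and sustainability means $F\ge X$. We assume that the bound $X$ is itself a fund that receives the contributions and pays $P^{min}$. This is shown to be necessary in \cite[Section 3.2]{HKM}, under the assumptions made there. The \emph{cushion} $G=F-X$ and the \emph{supplement} $c=(\rho-1)P^{min}$ then satisfy
\begin{equation}\label{EqG}
dG_t=(r_tG_t-c_t)dt+\pi_t\cdot(dW_t+\eta_tdt),\qquad \pi_t\in\cR_t .
\end{equation}
A strategy $(\pi,c)$ is \emph{admissible} if $\pi\in L^2_{loc}$, $c\ge0$ is locally integrable, and $G\ge0$. The convex set of supplements that are admissible from $G_0=x$ is denoted by $\cC(x)$.

Let $H=e^{-\int r\,ds}\mathcal E(-\int\eta\cdot dW)$, so that $1/H$ is the growth optimal portfolio. A \emph{state price density on $[0,\tau[$} is a positive process $Y=Y_0H\mathcal E(\int\nu\cdot dW)$, where $\nu\in\cR^\perp$ is locally square integrable on $[0,\tau[$. For an admissible strategy, $YG+\int Yc\,ds$ is a nonnegative local martingale on $[0,\tau[$. Hence
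\begin{equation}\label{EqBudget}
\E\int_0^\tau Y_tc_t\,dt\le Y_0G_0 .
\end{equation}
Taking $Y=H$ also shows that a cushion which reaches zero stays there.

\subsection{Pensioners' utility}

We write the aggregated utility of the pensioners as a function $V(t,c)$ of the supplement, with $V(t,0)=0$. The accumulated utility of the guaranteed pension is thus included in the utility of the fund. We assume that $V(t,\cdot)$ is continuous, increasing and strictly concave on $[0,\infty[$, and that $V(t,c)/c\to0$ as $c\to\infty$. Let
\[
\tilde V(t,y)=\max_{c\ge0}\big(V(t,c)-yc\big)=\int_y^\infty I(t,y')dy',
\]
where $I(t,y)$ is the maximizer. We assume that $\tilde V(\cdot,y)$ is locally integrable for every $y>0$, and then so is $I(\cdot,y)$. The guarantee binds where $I=0$. The next assumption is used only in Theorem \ref{ThEvent}(ii).

\begin{Assumption}\label{HypI}
The function $I(t,\cdot)$ is locally Lipschitz, and there are constants $C_I>0$ and $\beta>1$ such that
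\[
y|I_y(t,y)|\le C_I\,I(t,y/2)\ \text{ for a.e. }y,\qquad I(t,\ell y)\le\ell^{-\beta}I(t,y)\ \text{ for }\ell\ge1 .
\]
\end{Assumption}

\begin{Example}[Bounded risk aversion]
As in \cite{HKM}, let the aggregated utility be a $C^2$ function of $\rho\in]\underline\rho_t,\infty[$, with $\underline\rho_t\le1$. Suppose that its relative risk aversion in the variable $\rho-\underline\rho_t$ lies in $[\theta_1,\theta_2]\subset]0,1[$. Then $I=P^{min}(\phi-1+\underline\rho)^+$, where $\phi>0$ and $-y\phi_y/\phi\in[1/\theta_2,1/\theta_1]$. Since $\phi(y/2)\ge2\phi(y)$, Assumption \ref{HypI} holds with $C_I=1/\theta_1$ and $\beta=1/\theta_2$.
\end{Example}

\begin{Example}[Power utility]
The two applications of \cite[Section 4]{HKM} have the form
\begin{equation}\label{EqPower}
V(t,c)=\Gamma_t\frac{c^{1-\theta}}{1-\theta},\qquad I(t,y)=(\Gamma_t/y)^{1/\theta},\qquad\theta\in]0,1[ .
\end{equation}
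The weight $\Gamma$ combines the pensioners' time preference with the sizes and social weights of the cohorts. We only require it to be positive, continuous and adapted.
\end{Example}

\section{The social planner's criterion and its lifetime}\label{SecCrit}

\subsection{Time-consistent policies}

\begin{Definition}\label{DefTC}
Let $\tau>0$ be a stopping time, and let $(\pi^*,c^*)$ be a strategy on $[0,\tau[$ with $c^*\ge0$ and $G^*>0$. It is a \emph{time-consistent policy with lifetime $\tau$} if there is an adapted continuous field $U\ge0$ on $[0,\tau[\times[0,\infty[$ with the following properties.
\begin{itemize}
\item[(i)] $U(t,\cdot)$ is concave, $U_z$ is positive and continuous on $[0,\tau[\times]0,\infty[$, and $U_z(0,\infty)=0$.
\item[(ii)] For every admissible strategy, from any initial cushion, the preference process $U(t,G_t)+\int_0^tV(s,c_s)ds$ is a local supermartingale on $[0,\tau[$.
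\item[(iii)] For $(\pi^*,c^*)$, the preference process is a local martingale on $[0,\tau[$.
\end{itemize}
\end{Definition}

This is a local version of the consistency of \cite{HKM}, written in terms of the cushion. The field $U$ need not be a semimartingale. If it remains consistent until the fund is depleted, the depletion time is a lifetime. The following Euler equation is known for regular It\^o fields \cite{EM,EHM,HKM}. We prove it under the present assumptions.

\begin{Proposition}\label{PropEuler}
For a time-consistent policy, $Y_t=U_z(t,G_t^*)$ is a state price density on $[0,\tau[$, and $c_t^*=I(t,Y_t)$ a.e.\ on $[0,\tau[$.
\end{Proposition}

\begin{proof}
Let $c\ge0$ be locally integrable and $p\in\cR$ locally square integrable on $[0,\tau[$. For $g_0\in\mathbb R$, let $dg=(rg-c+c^*)dt+p\cdot(dW+\eta\,dt)$. Choose bounded stopping times $\sigma_k<\tau$ increasing to $\tau$ such that, for $k$ large, the optimal preference process is a martingale on $[0,\sigma_k]$, and the processes
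\[
1/G^*,\qquad |g|,\qquad U_z(\cdot,G^*/2),\qquad \textstyle\int Y(c+c^*)ds
\]
are at most $k$ there. Let $\sigma\le\sigma_k$ be a stopping time and $0<\eps\le1/(2k^2)$. The strategy with cushion $G^*+\eps g\geq G^*/2$ and supplement $c^*+\eps(c-c^*)$, continued by $(0,0)$ after $\sigma$, is admissible. By (ii), (iii) and the concavity of $V$,
\[
\E\Big[U(\sigma,G^*_\sigma+\eps g_\sigma)-U(\sigma,G^*_\sigma)+\eps\!\int_0^\sigma\!\big(V(t,c_t)-V(t,c_t^*)\big)dt\Big]\le U(0,G_0^*+\eps g_0)-U(0,G_0^*).
\]
The difference quotient of $U$ is bounded by $k^2$. Dividing by $\eps$ and letting $\eps\to0$ gives
\begin{equation}\label{EqVar}
\E\Big[Y_\sigma g_\sigma+\int_0^\sigma\big(V(t,c_t)-V(t,c_t^*)\big)dt\Big]\le Y_0g_0 .
\end{equation}
If $c=c^*$, this applies to both $g$ and $-g$, so $Yg$ is a local martingale. The choice $g=e^{\int r}$ gives $dY=Y(-r\,dt+\zeta\cdot dW)$ for some $\zeta$. A general $p$ then gives $p\cdot(\eta+\zeta)=0$, that is, $\zeta^\cR=-\eta$. Thus $Y$ is a state price density.

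Finally take $c=I(\cdot,Y)$, $p=0$ and $g_0=0$. Since $Yg+\int Y(c-c^*)ds$ is a bounded martingale on $[0,\sigma_k]$, \eqref{EqVar} becomes
\[
\E\int_0^{\sigma_k}\big(\tilde V(t,Y_t)-V(t,c_t^*)+Y_tc_t^*\big)dt\le0 .
\]
The integrand is nonnegative, and vanishes only where $c^*=I(\cdot,Y)$.
\end{proof}

\subsection{Dynamic CRRA criteria}

Assume \eqref{EqPower}. We use the continuous version $c^*=(\Gamma/Y)^{1/\theta}$ and define the \emph{reserve ratio} $R_t=G_t^*/c_t^*$. It is the number of years of current supplement held in the cushion. In particular, $R_0$ is determined by today's fund and pension. We set
\begin{equation}\label{EqU0}
Z_0=\Gamma_0R_0^\theta,\qquad u(x)=Z_0\frac{x^{1-\theta}}{1-\theta}.
\end{equation}
The power criteria of \cite[Section 4]{HKM} are $U(t,z)=Z_tz^{1-\theta}/(1-\theta)$, where
\begin{equation}\label{EqZ}
\frac{dZ_t}{Z_t}=-\Big((1-\theta)r_t+\frac{1-\theta}{2\theta}\|\delta_t^\cR+\eta_t\|^2+\theta\Big(\frac{\Gamma_t}{Z_t}\Big)^{1/\theta}\Big)dt+\delta_t\cdot dW_t .
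\end{equation}
By It\^o's formula, every positive solution on an interval $[0,\tau[$ gives a time-consistent policy with initial reserve ratio $R_0$, namely
\begin{equation}\label{EqPolicy}
\pi^*=G^*(\delta^\cR+\eta)/\theta,\qquad c^*=G^*(\Gamma/Z)^{1/\theta}.
\end{equation}
For $\delta\in L^2_{loc}$, let
\[
\xi^\delta_t=\exp\Big(\int_0^t\Big((1-\theta)r_s+\frac{1-\theta}{2\theta}\|\delta_s^\cR+\eta_s\|^2+\frac12\|\delta_s\|^2\Big)ds-\int_0^t\delta_s\cdot dW_s\Big).
\]
It is shown in \cite[Section 4.1]{HKM} that the solution and its first zero are given by
\begin{equation}\label{EqTau}
(Z_t\xi_t^\delta)^{1/\theta}=Z_0^{1/\theta}-\int_0^t(\Gamma_s\xi_s^\delta)^{1/\theta}ds,\qquad
\tau^\delta=\inf\Big\{t:\int_0^t(\Gamma_s\xi^\delta_s)^{1/\theta}ds\ge Z_0^{1/\theta}\Big\},
\end{equation}
and that $\tau^\delta$ is the time at which the optimal fund is depleted.

\begin{Corollary}\label{CorRed}
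Assume \eqref{EqPower}. For any time-consistent policy, $Z=\Gamma R^\theta$ solves \eqref{EqZ} on $[0,\tau[$, for some $\delta$ locally square integrable on $[0,\tau[$. Moreover,
\begin{equation}\label{EqWeak}
\E\int_0^\tau V(t,c_t)dt\le u(x)\qquad\text{for all }x\ge0,\ c\in\cC(x).
\end{equation}
\end{Corollary}

\begin{proof}
We have $Z=Y(G^*)^\theta$, and It\^o's formula gives \eqref{EqZ} with $\delta=\nu-\eta+\theta\pi^*/G^*$. Since $\Gamma c^{1-\theta}=(Yc^*)^\theta(Yc)^{1-\theta}$, H\"older's inequality and \eqref{EqBudget} give \eqref{EqWeak}.
\end{proof}

\section{Optimal lifetime of PAYG pension policies}\label{SecMain}

\subsection{Main results}

The first result concerns general pensioners' utilities, in a complete or incomplete market. Define
\[
A_t(y)=\int_0^tH_sI(s,yH_s)ds,\qquad\Lambda=\{A_\infty(y)<\infty\text{ for all }y>0\}.
\]
In the power case, $\Lambda=\{\int_0^\infty\Gamma_t^{1/\theta}H_t^{1-1/\theta}dt<\infty\}$.

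\begin{Theorem}\label{ThEvent}
(i) Every time-consistent policy satisfies $\{\tau=\infty\}\subset\Lambda$ a.s.

\noindent(ii) Under Assumption \ref{HypI}, for every $G_0>0$ and $\eps>0$ there is a time-consistent policy starting from $G_0$ with $\P(\tau=\infty)\ge\P(\Lambda)-\eps$.
\end{Theorem}

The proof is given in Section \ref{SecProof1}. The policy in (ii) may have to start from a very small supplement. We now prescribe the initial supplement.

A \emph{penalty} is a function $f(t)=m(]t,\infty])$ on $[0,\infty]$, where $m$ is a finite measure on $]0,\infty]$. Thus $f(\infty)=0$ and
\[
\E f(\tau)=\int\P(\tau<T)\,m(dT).
\]
Examples of such expectations are $\P(\tau<\infty)$, $\P(\tau<T)$ and $\E e^{-\tau}$. With $f$ we associate the value
\begin{equation}\label{EqGame}
w_f(x)=\sup_{c\in\cC(x)}\ \inf_\sigma\ \E\Big[\int_0^\sigma V(t,c_t)dt+f(\sigma)\Big],
\end{equation}
where $\sigma$ ranges over the stopping times with values in $[0,\infty]$. In this game the pensioners manage the cushion, and an opponent may close the scheme by paying them $f$ in units of utility. No dynamic utility appears in it, and $0\le w_f\le f(0)$.

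\begin{Theorem}\label{ThDual}
Assume \eqref{EqPower} and $d<n$. Fix $R_0>0$, define $Z_0$ and $u$ by \eqref{EqU0}, and let $\mathcal T(R_0)$ be the set of lifetimes of time-consistent policies with initial reserve ratio $R_0$.
\begin{itemize}
\item[(i)] For every penalty $f$,
\begin{equation}\label{EqDual}
\inf_{\tau\in\mathcal T(R_0)}\E f(\tau)=\inf_{\delta\in L^2_{loc}}\E f(\tau^\delta)=\sup_{x\ge0}\big(w_f(x)-u(x)\big).
\end{equation}
\item[(ii)] For a nonincreasing function $\Sigma:]0,\infty]\to[0,1]$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $\eps>0$, some $\tau\in\mathcal T(R_0)$ satisfies $\P(\tau\ge T)\ge\Sigma(T)-\eps$ for all $T\in]0,\infty]$.
\item[(b)] For every penalty $f$, with measure $m$, and every $x\ge0$, one has $w_f(x)\le u(x)+\int(1-\Sigma)\,dm$.
\end{itemize}
In that case $\tau$ can be taken of the form $\tau^\delta$ with $\delta\in L^2_{loc}$.
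\end{itemize}
\end{Theorem}

The proof is given in Section \ref{SecProof2}. In view of the first equality in \eqref{EqDual}, we call
\[
\Psi(R_0)=\inf_{\tau\in\mathcal T(R_0)}\P(\tau<\infty)
\]
the \emph{minimal depletion probability}. The next corollary bounds the cost of multiplying today's supplement by $k$.

\begin{Corollary}
Under the assumptions of Theorem \ref{ThDual}, $\Psi$ is a convex nonincreasing function of $R_0^\theta$, and $1-\Psi(R_0/k)\ge k^{-\theta}(1-\Psi(R_0))$ for all $k\ge1$.
\end{Corollary}

\begin{proof}
For $f=\one_{[0,\infty[}$, we have $1-\Psi=\inf_x(1-w_f(x)+u(x))$. This is an infimum of affine functions of $R_0^\theta$ with nonnegative coefficients.
\end{proof}

\begin{Remark}
Theorem \ref{ThDual} is unchanged if the optimal preference process must be a true martingale. For the policy \eqref{EqPolicy}, this process equals
\[
u(G^*_0)\Big(1+\int_0^te^{-\int_0^s ds'/R_{s'}}\,d\mathcal E\big(\textstyle\int\zeta\cdot dW\big)_s\Big),\qquad\zeta=\delta^\perp-\eta+(\delta^\cR+\eta)/\theta .
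\]
Choose a continuous increasing deterministic function $h>0$ that $\int_0^t\|\zeta_s\|^2ds$ reaches with probability at most $\eps$. From the time it does so, use $\delta=-(1-\theta)\eta$, for which $\zeta=0$. The process is then a square integrable martingale on bounded intervals, and $\tau^\delta$ has changed with probability at most $\eps$.
\end{Remark}

\subsection{Proof of Theorem \ref{ThEvent}}\label{SecProof1}

(i) Fix $x,y>0$. Pay $c=I(\cdot,yH)$ until $A(y)$ reaches $x$, and nothing afterwards. With $\pi=G\eta$, the cushion is $G=(x-A(y))^+/H$, so the strategy is admissible. Since $\tilde V\ge0$, we have $V(t,c_t)\ge yH_tc_t$. Definition \ref{DefTC}(ii) and $U\ge0$ give
\[
y\,\E[A_\tau(y)\wedge x]\le U(0,x).
\]
Thus $y\,\P(A_\tau(y)=\infty)\le U(0,x)/x$, which tends to $0$ as $x\to\infty$. Applying this to $y=2^{-k}$ for all $k$ proves (i).

\medskip
(ii) We build the criterion from its optimal flows, following the method of \cite{EM}. The random variables $A_k(2^{-k})+A_\infty(2^{-k})\one_\Lambda$ are finite. By the Borel--Cantelli lemma, there are constants $\eps_k>0$ such that
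\[
\hat A_t=\sum_{k\ge0}\eps_kA_t(2^{-k})
\]
is a.s.\ finite and continuous on $[0,\infty[$, and a.s.\ bounded on $\Lambda$. Let $\tau=\inf\{t:\hat A_t\ge M\}$, with $M$ so large that $\P(\tau=\infty)\ge\P(\Lambda)-\eps$.

For $t<\tau$ we have $A_t(y)\le\bar A(y)$. Here $\bar A=M/\eps_k$ on $[2^{-k},2^{1-k}[$ for $k\ge1$, and $\bar A(y)=My^{-\beta}/\eps_0$ for $y\ge1$. Set
\[
g(y)=y^{-\beta}+C_I\int_y^\infty\bar A(s/2)\frac{ds}s .
\]
By Assumption \ref{HypI}, $A_t(y)-A_t(y')\le C_I\int_y^{y'}\bar A(s/2)\,ds/s$ for $y<y'$. Hence $g(y)-A_t(y)-y^{-\beta}$ is nonincreasing in $y$ and tends to $0$ at infinity. It follows that $g-A_t$ is a decreasing homeomorphism of $]0,\infty[$. It is integrable at infinity because $\beta>1$. Define
\[
\Theta_t(y)=\int_y^\infty(g-A_t)(y')dy'=\Theta_0(y)-\int_0^t\tilde V(s,yH_s)ds,\qquad U(t,z)=\inf_{y>0}\big(\Theta_t(y)+yH_tz\big).
\]
For $z>0$, the minimizer $y(t,z)$ solves $g(y)-A_t(y)=H_tz$. It is jointly continuous, and $U_z(t,z)=y(t,z)H_t$. The field $U$ is nonnegative, upper semicontinuous and zero at $z=0$, so it is also continuous there. Thus Definition \ref{DefTC}(i) holds.

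For an admissible strategy and a fixed $y$,
\begin{align*}
\Theta_t(y)+yH_tG_t+\int_0^tV(s,c_s)ds={}&\Theta_0(y)+y\Big(H_tG_t+\int_0^tH_sc_sds\Big)\\
&-\int_0^t\big(\tilde V(s,yH_s)+yH_sc_s-V(s,c_s)\big)ds .
\end{align*}
Stopped at $\tau$, this is a nonnegative local supermartingale, hence a supermartingale. So is its infimum over rational $y$, which is the preference process.

Finally, take $y=g^{-1}(G_0)$, $c^*=I(\cdot,yH)$ and $\pi^*=G^*\eta$. Then $G^*=(g(y)-A(y))/H$ is positive on $[0,\tau[$. The infimum defining $U(t,G_t^*)$ is attained at this same $y$, and the preference process is constant.\qed

\subsection{Proof of Theorem \ref{ThDual}}\label{SecProof2}

We first relax the lifetime to a randomized stopping time, as in \cite{BC}, which makes the problem convex. We then turn the resulting constraint in expectation into a pathwise one. Lastly, we remove the randomization by using the unhedgeable part of $\delta$.

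\paragraph{The relaxed problem.}
Let $\cD$ be the set of adapted, right-continuous, nonincreasing processes $D$ with values in $[0,1]$. A stopping time $\sigma$ corresponds to $D=\one_{[0,\sigma[}$. The set $\cD$ is convex, bounded and closed in $L^2(e^{-t}dt\otimes\P)$, so it is weakly compact. For $T\in]0,\infty]$, the affine map
\[
D\mapsto\E D_{T-}=\inf_{0\le s<s'<T}\frac1{s'-s}\,\E\int_s^{s'}D_tdt
\]
is weakly upper semicontinuous. Set
\[
\varphi(D)=\int(1-\E D_{T-})\,m(dT),\qquad j(D)=\sup_{c\in\cC(1)}\E\int_0^\infty D_t\Gamma_tc_t^{1-\theta}dt .
\]
The map $\varphi$ is affine and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous.

We use the following case of Sion's minimax theorem \cite{Sion}. Consider a real function on the product of a compact convex set and a convex set. If it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then $\min\sup=\sup\min$.

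\begin{Lemma}\label{LemMinimax}
The set $\cD_0=\{D\in\cD:j(D)\le Z_0\}$ is convex and weakly compact, and
\[
\min_{\cD_0}\varphi\le\sup_{x\ge0}\big(w_f(x)-u(x)\big).
\]
\end{Lemma}

\begin{proof}
Let $\mathcal K\subset\mathbb R\times L^1(dt\otimes\P)$ be the set of pairs $(\ell,h)$ such that $\ell\ge0$, the process $h$ is bounded and vanishes after a deterministic time, and $0\le h\le\ell\,\Gamma c^{1-\theta}$ for some $c\in\cC(1)$. It is a convex cone, by concavity of $c\mapsto c^{1-\theta}$. By monotone convergence, $j(D)=\sup_{(1,h)\in\mathcal K}\E\int Dh\,dt$. So $j$ is convex and weakly lower semicontinuous, which gives the first claim. Now let
\[
\mathcal L(D;\ell,h)=\varphi(D)+\E\int_0^\infty D_th_tdt-\ell Z_0 .
\]
Its supremum over $\mathcal K$ is $\varphi(D)$ if $D\in\cD_0$, and $+\infty$ otherwise. Hence $\min_{\cD_0}\varphi=\sup_{\mathcal K}\min_\cD\mathcal L$.

Given $(\ell,h)\in\mathcal K$, write $\ell=x^{1-\theta}/(1-\theta)$. Then $\ell Z_0=u(x)$, and $h\le V(\cdot,xc)$ with $xc\in\cC(x)$. Restricting the minimum to the processes $\one_{[0,\sigma[}$ gives $\min_\cD\mathcal L\le w_f(x)-u(x)$.
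\end{proof}

\paragraph{A pathwise budget.}
The volatility is read off the opportunity process (see \cite{Nutz}) of the consumption problem with weight $D\Gamma$. No optimal strategy for that problem is needed.

\begin{Lemma}\label{LemBudget}
Let $D\in\cD$ satisfy $D_t>0$ for all $t$ and $j(D)<\infty$. There is $\delta\in L^2_{loc}$ such that
\[
\int_0^\infty(D_t\Gamma_t\xi_t^\delta)^{1/\theta}dt\le j(D)^{1/\theta}\quad\text{a.s.}
\]
\end{Lemma}

\begin{proof}
Consider the strategies $\pi=\alpha G$, $c=\gamma G$ from $G_0=1$, where $\alpha\in L^2_{loc}$ takes values in $\cR$ and $\gamma\ge0$ is locally integrable. Their cushions are positive. Let
\[
L_t=\operatorname*{ess\,sup}_{\alpha,\gamma}\ \E\Big[\int_t^\infty D_s\Gamma_s(\gamma_sG_s/G_t)^{1-\theta}ds\,\Big|\,\cF_t\Big],\qquad\text{so that }L_0\le j(D).
\]
These strategies can be pasted at time $t$ on any event of $\cF_t$. The family above is therefore directed upwards, and the essential supremum commutes with conditional expectation. As usual in dynamic programming \cite{EK}, it follows that for each $(\alpha,\gamma)$
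\begin{equation}\label{EqDPP}
L_tG_t^{1-\theta}+\int_0^tD_s\Gamma_s(\gamma_sG_s)^{1-\theta}ds\quad\text{is a supermartingale.}
\end{equation}
We replace $L$ by its right limits along the rationals. This makes $L$ c\`adl\`ag and preserves both \eqref{EqDPP} and $L_0\le j(D)$.

For $(\alpha,\gamma)=(0,1)$ and $t<T<\infty$, the process $L_tG_t^{1-\theta}$ dominates the positive continuous martingale $\E[\int_T^{T+1}D\Gamma G^{1-\theta}ds\,|\,\cF_t]$. So $L$ is locally bounded away from zero. For $(\alpha,\gamma)=(0,0)$, the multiplicative decomposition of the positive supermartingale \eqref{EqDPP} gives
\[
L=L_0\,e^{-(1-\theta)\int r\,ds}\,\mathcal E\big(\textstyle\int\delta\cdot dW\big)\,e^{-K},
\]
with $\delta\in L^2_{loc}$, and $K$ predictable and nondecreasing with $K_0=0$.

Let $\dot K$ be the a.e.\ derivative of $K$. The predictable finite variation part of \eqref{EqDPP} is nonincreasing, so its a.e.\ derivative is nonpositive. By It\^o's formula, this reads
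\[
\dot K\ge(1-\theta)\Big(\alpha\cdot(\delta+\eta)-\frac\theta2\|\alpha\|^2-\gamma\Big)+\gamma^{1-\theta}\frac{D\Gamma}L .
\]
The choices $\alpha=(\delta^\cR+\eta)/\theta$ and $\gamma=(D\Gamma/L)^{1/\theta}$ are allowed, and they give
\[
\dot K\ge\frac{1-\theta}{2\theta}\|\delta^\cR+\eta\|^2+\theta(D\Gamma/L)^{1/\theta}.
\]
Now $L\xi^\delta=L_0\exp\big(-K+\frac{1-\theta}{2\theta}\int\|\delta^\cR+\eta\|^2ds\big)$. Therefore $(L\xi^\delta)^{1/\theta}$ is positive and nonincreasing, with a.e.\ derivative at most $-(D\Gamma\xi^\delta)^{1/\theta}$. Integration over $[0,\infty[$ concludes the proof.
\end{proof}

\paragraph{Removing the randomization.}
Each time $D$ falls by a factor $p$, we let the planner's weight $Z$ enter a fast lottery driven by unhedgeable noise. With probability close to $p$, the weight is multiplied by $1/p$. This is the only step that uses $d<n$.

\begin{Lemma}\label{LemLottery}
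Let $D\in\cD_0$ and $\eps>0$. There is $\delta'\in L^2_{loc}$ such that $\P(\tau^{\delta'}\ge T)\ge\E D_{T-}-\eps$ for all $T\in]0,\infty]$.
\end{Lemma}

\begin{proof}
It suffices to obtain an error of $4\eps$, for $\eps<1$.

\smallskip\noindent\emph{Step 1: reduction.}
Let $\tau_k$ be the time \eqref{EqTau} for $\delta=0$, with $k$ in place of $Z_0$. Then $\tau_k\uparrow\infty$, and $j(\one_{[0,\tau_k[})\le k$ by \eqref{EqWeak}. So $D^0=\sum_{k\ge1}2^{-k}\one_{[0,\tau_k[}$ is positive and $j(D^0)\le2$. Replace $D$ by $(1-\eps)D+\eps'D^0$, with $0<\eps'<\eps\min(1,Z_0/2)$. At the cost of an error $\eps$, we may thus assume that $D>0$ and $j(D)<Z_0$. Let $\delta$ be given by Lemma \ref{LemBudget}.

\smallskip\noindent\emph{Step 2: the lotteries.}
Fix $p,\iota\in]0,1[$ and an integer $J\geq1$. Set $\sigma_0=0$ and $\sigma_k=\inf\{t:D_t<p^{k-1}\}$ for $k\ge1$. Choose a progressively measurable unit vector $\mathbf e_t\in\cR_t^\perp$. Then $B=\int\mathbf e\cdot dW$ is a Brownian motion.

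For $N\ge1$, set $t_0=0$. For $k=1,\dots,J$, let $s_k=\sigma_k\vee t_{k-1}$, and let $t_k$ be the exit time from $]\iota,1/p[$ of
\[
M^k_t=\exp\big(N(B_t-B_{s_k})-N^2(t-s_k)/2\big),\qquad t\ge s_k .
\]
If $\sigma_k=\infty$, we set $t_k=\infty$, and lottery $k$ does not take place. Let $\mathcal W_k$ be the event that it takes place and ends at $1/p$. On $\{\sigma_k<\infty\}$ and conditionally on $\cF_{s_k}$, this event has probability
\[
p'=\frac{1-\iota}{1/p-\iota}\le p,
\]
and $N^2(t_k-s_k)$ is finite with a law that does not depend on $N$. Hence $s_k$ and $t_k$ tend to $\sigma_k$ in probability on $\{\sigma_k<\infty\}$, as $N\to\infty$.

Define $\delta^N=\delta+N\mathbf e\sum_{k\le J}\one_{]s_k,t_k]}\in L^2_{loc}$. Since $(\delta^N)^\cR=\delta^\cR$, we have $\xi^{\delta^N}=\xi^\delta e^{\Delta}/\Pi$, where
\[
\Pi_t=\prod_{k\le J,\ s_k\le t}M^k_{t\wedge t_k},\qquad\Delta_t=N\sum_{k\le J}\int_{t\wedge s_k}^{t\wedge t_k}\mathbf e_s\cdot\delta_s\,ds .
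\]
By the Cauchy--Schwarz inequality,
\[
\Delta^*:=\sup_t|\Delta_t|\le\sum_{k\le J,\ \sigma_k<\infty}\Big(N^2(t_k-s_k)\int_{s_k}^{t_k}\|\delta_s\|^2ds\Big)^{1/2}\longrightarrow0\quad\text{in probability.}
\]

\smallskip\noindent\emph{Step 3: winning implies survival.}
Fix $T\in]0,\infty]$. For $0\le i\le J$, let $\Omega_i=\{\sigma_i<T\le\sigma_{i+1}\}$. These events are disjoint and do not depend on $N$. Work on $\Omega_i\cap\mathcal W_1\cap\dots\cap\mathcal W_i$, and let $t<T$.

If $t$ lies in one of the intervals $[s_k,t_k]$, then $\Pi_t\ge\iota$. Otherwise, let $k\le i$ be such that $\sigma_k\le t<\sigma_{k+1}$. Exactly $k$ lotteries have been completed by time $t$, so $1/\Pi_t=p^k\le D_t$. Consequently,
\[
\int_0^T(\Gamma\xi^{\delta^N})^{1/\theta}dt\le e^{\Delta^*/\theta}\Big(j(D)^{1/\theta}+\iota^{-1/\theta}\sum_{k=1}^i\int_{s_k}^{t_k}(\Gamma\xi^\delta)^{1/\theta}dt\Big).
\]
On $\Omega_i$, the right-hand side tends in probability to $j(D)^{1/\theta}<Z_0^{1/\theta}$. By \eqref{EqTau},
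\begin{equation}\label{EqWin}
\P(\tau^{\delta^N}\ge T)\ge\sum_{i=0}^J\P(\Omega_i\cap\mathcal W_1\cap\dots\cap\mathcal W_i)-o(1).
\end{equation}

\smallskip\noindent\emph{Step 4: the probability of winning.}
The process $D$ may depend on $B$, so the events in \eqref{EqWin} need not be independent. However, the martingale $Q_t=\P(\Omega_i|\cF_t)$ is bounded and continuous, and does not depend on $N$. Write $\mathcal V_k=\mathcal W_1\cap\dots\cap\mathcal W_k$ and $\mathcal V_0=\Omega$. For $1\le k\le i$,
\begin{align*}
\P(\Omega_i\cap\mathcal V_k)&=\E[Q_{t_k}\one_{\mathcal V_k}]=\E[Q_{s_k}\one_{\mathcal V_k}]+o(1)\\
&=p'\,\E[Q_{s_k}\one_{\mathcal V_{k-1}\cap\{\sigma_k<\infty\}}]+o(1)=p'\,\P(\Omega_i\cap\mathcal V_{k-1})+o(1).
\end{align*}
Thus $\P(\Omega_i\cap\mathcal V_i)\to(p')^i\P(\Omega_i)$. We have $D_{T-}\le p^{i-1}$ on $\Omega_i$, and $D_{T-}\le p^J$ outside $\bigcup_{i\le J}\Omega_i$. Therefore
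\[
\liminf_{N\to\infty}\P(\tau^{\delta^N}\ge T)\ge(p'/p)^J\,p\,\big(\E D_{T-}-p^J\big).
\]
Choose $p$ close to $1$, then $J$ large, then $\iota$ small. The right-hand side is then at least $\E D_{T-}-\eps$ for every $T$.

\smallskip\noindent\emph{Step 5: uniformity in $T$.}
Consider the finitely many dates $T_l=\sup\{T:\E D_{T-}\ge l\eps\}$, for the integers $l\ge1$ such that this set is nonempty. By left-continuity, $\E D_{T_l-}\ge l\eps$. For $N$ large, $\P(\tau^{\delta^N}\ge T_l)\ge(l-2)\eps$ for all these $l$. By monotonicity, $\P(\tau^{\delta^N}\ge T)\ge\E D_{T-}-3\eps$ for all $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThDual}]
(i) Let $\tau\in\mathcal T(R_0)$. Taking $\sigma=\tau$ in \eqref{EqGame} and using \eqref{EqWeak} gives $w_f(x)\le u(x)+\E f(\tau)$. Since $\tau^\delta\in\mathcal T(R_0)$, Lemmas \ref{LemLottery} and \ref{LemMinimax} yield
\[
\sup_x(w_f-u)(x)\le\inf_{\mathcal T(R_0)}\E f(\tau)\le\inf_\delta\E f(\tau^\delta)\le\min_{\cD_0}\varphi\le\sup_x(w_f-u)(x).
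\]
(ii) By (i), (a) implies (b). Assume (b) and fix dates $T_1,\dots,T_k$. For every probability measure $m$ on these dates, Lemma \ref{LemMinimax} gives
\[
\min_{D\in\cD_0}\int\big(\Sigma(T)-\E D_{T-}\big)m(dT)\le0 .
\]
By the minimax theorem, a single $D\in\cD_0$ satisfies $\E D_{T_i-}\ge\Sigma(T_i)$ for all $i$. The compact sets $\{D\in\cD_0:\E D_{T-}\ge\Sigma(T)\}$, $T\in]0,\infty]$, thus have the finite intersection property. Lemma \ref{LemLottery}, applied to a common element, gives (a) with $\tau=\tau^{\delta'}$.
\end{proof}

\section{Application to constant coefficients}\label{SecAppl}

We keep \eqref{EqPower}, and assume that $r$, $\eta$ and $\cR$ are constant and that
\[
d\Gamma_t=\Gamma_t(\mu\,dt+\chi\cdot dW_t),\qquad\mu\in\mathbb R,\ \chi\in\mathbb R^n .
\]
The component $\chi^\perp$ represents the unhedgeable demographic and preference risk. Set
\[
\kappa=-\frac1\theta\Big(\mu+(1-\theta)r+\frac{1-\theta}{2\theta}\|\chi^\cR+\eta\|^2\Big),\qquad\lambda=-\frac{\chi^\cR+(1-\theta)\eta}\theta-\chi^\perp,
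\]
and $a=\frac12\|\lambda^\cR\|^2$, $b=\frac12\|\lambda^\perp\|^2$. When it is positive, $\kappa$ is Merton's infinite-horizon payout rate. Let $\bar R=1/\kappa$ if $\kappa>0$, and $\bar R=\infty$ otherwise.

Write $\delta=\chi+\theta v$. By It\^o's formula, $Z=\Gamma R^\theta$ solves \eqref{EqZ} if and only if
\begin{equation}\label{EqR}
dR_t=\Big(\kappa R_t-1+R_t\,\lambda\cdot v_t+\frac{1-\theta}2R_t\|v_t^\perp\|^2\Big)dt+R_t\,v_t\cdot dW_t .
\end{equation}

\subsection{Minimal depletion probability}

For $0<x<\bar R$, define
\begin{equation}\label{EqQ}
q(x)=\inf\Big\{q>1-\theta:\ \frac aq+\frac b{q-1+\theta}\le\frac1x-\kappa\Big\}.
\end{equation}
Explicitly, $q(x)$ is the larger root of
\[
(1/x-\kappa)\,q(q-1+\theta)=a(q-1+\theta)+bq .
\]
The function $q$ is locally Lipschitz and nondecreasing, with $q(x)=1-\theta+O(x)$ as $x\to0$. For an arbitrary $x_0\in]0,\bar R[$, we may therefore set
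\[
S(x)=\int_0^x\exp\Big(-\int_{x_0}^y\frac{q(s)}s\,ds\Big)dy .
\]

\begin{Theorem}\label{ThExplicit}
In the setting of this section, assume $d<n$.
\begin{itemize}
\item[(i)] If $\kappa+a+b/\theta\le0$, every time-consistent policy has an a.s.\ finite lifetime.
\item[(ii)] If $\kappa+a+b/\theta>0$, then $S(\bar R)<\infty$ and
\begin{equation}\label{EqPsi}
\Psi(R_0)=1-\frac{S(R_0\wedge\bar R)}{S(\bar R)} .
\end{equation}
This value is approached by depletion times $\tau^\delta$ with bounded $\delta$.
\item[(iii)] If moreover $b>0$ and $R_0<\bar R$, it is attained by the power criterion with volatility $\chi+\theta v^*(R_t)$, where
\[
v^*(x)=\frac{\lambda^\cR}{q(x)}+\frac{\lambda^\perp}{q(x)-1+\theta}\quad(0<x<\bar R),\qquad v^*(\bar R)=0 .
\]
Its lifetime is the first zero of $R$.
\end{itemize}
\end{Theorem}

The volatility in (iii) is unbounded near $R=0$, but the portfolio proportion is bounded. By \eqref{EqPolicy}, it is an affine combination of Merton's portfolio and the growth optimal one:
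\[
\frac{\pi_t^*}{G_t^*}=\Big(1-\frac1{q(R_t)}\Big)\frac{\chi^\cR+\eta}\theta+\frac1{q(R_t)}\,\eta .
\]

\begin{proof}
We optimize a scale function, as in the goal problems of \cite{PS,Bro}. If $\kappa>0$, then $S(\bar R)<\infty$. If $\kappa\le0$, note that $q(x)>1$ exactly when $\kappa+a+b/\theta>1/x$. Since $q$ is monotone, $S(\infty)<\infty$ exactly when $\kappa+a+b/\theta>0$. If $R_0\ge\bar R$, the choice $v=0$ in \eqref{EqR} gives an infinite lifetime. From now on, $R_0<\bar R$.

\smallskip\noindent\emph{Lower bound.}
By Corollary \ref{CorRed}, the reserve ratio of any time-consistent policy solves \eqref{EqR} on $[0,\tau[$ for some $v$. Let $\phi$ be a $C^2$ function with $\phi'>0$ and $\hat q(y):=-y\phi''(y)/\phi'(y)\ge1-\theta$. The drift of $\phi(R)$ is
\begin{multline}\label{EqDrift}
R\phi'(R)\Big(\kappa-\frac1R+\lambda\cdot v-\frac{\hat q}2\|v^\cR\|^2-\frac{\hat q-1+\theta}2\|v^\perp\|^2\Big)\\
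\le R\phi'(R)\Big(\kappa-\frac1R+\frac a{\hat q}+\frac b{\hat q-1+\theta}\Big),
\end{multline}
with the convention $0/0=0$. Fix $x\in]R_0,\bar R[$, and let $T_x$ be the first time in $[0,\tau[$ at which $R=x$, with $T_x=\infty$ if there is none. For $\phi=S$ the drift is nonpositive before $T_x\wedge\tau$, and $S\geq0$. Hence $\P(T_x<\tau)\le S(R_0)/S(x)$.

Next take $\phi(y)=\int_0^ys^{\theta-1}e^{-Ms}ds$, for which $\hat q(y)=1-\theta+My$. Choose $M>0$ such that $\eps_0:=1-\kappa^+x-(a+b)/M>0$. Before $T_x\wedge\tau$, the drift is at most $-\eps_0\phi'(x)$. Since $\phi\ge0$, we get $\E[T_x\wedge\tau]<\infty$. So $\{\tau=\infty\}\subset\{T_x<\tau\}$ a.s. Letting $x\uparrow\bar R$ gives
\[
\P(\tau=\infty)\le S(R_0)/S(\bar R).
\]
This proves (i) and one inequality in \eqref{EqPsi}.

\smallskip\noindent\emph{Attainment.}
Assume $S(\bar R)<\infty$, and fix $\eps\in]0,R_0[$. Let $v(\cdot)$ be locally Lipschitz, bounded and nowhere zero on $[\eps,\bar R[$. Solve \eqref{EqR} with this feedback until $R$ leaves $]\eps,\bar R[$, and take $v=0$ afterwards. The resulting $\delta$ is bounded. By \eqref{EqTau}, $R$ does not explode in finite time. If it reaches $\bar R<\infty$, it stays there. Thus $\tau^\delta=\infty$ whenever $R$ never hits $\eps$. By the scale function formula, this has probability
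\begin{equation}\label{EqScale}
\frac{\int_\eps^{R_0}\psi_v(y)dy}{\int_\eps^{\bar R}\psi_v(y)dy},\qquad\psi_v(y)=\exp\Big(-\int_{x_0}^y\frac{q_v(s)}sds\Big),
\end{equation}
where
\[
q_v(x)=\frac{2\big(\kappa-1/x+\lambda\cdot v(x)\big)+(1-\theta)\|v^\perp(x)\|^2}{\|v(x)\|^2}.
\]
Let $\mathbf e$ be a unit vector of $\cR^\perp$. There are three cases.
\begin{itemize}
\item If $b>0$, take $v=v^*$. Both sides of \eqref{EqDrift} vanish for $\phi=S$, so $q_v=q$.
\item If $b=0<a$, then $q=1-\theta$ exactly on $]0,x_*]$, where $1/x_*=\kappa+a/(1-\theta)>\kappa^+$. Take $v(x)=\lambda/q(x)+N(x_*-x)^+\mathbf e$. Then $q_v=q$ on $[x_*,\bar R[$, and $q_v\to1-\theta$ boundedly on $[\eps,x_*[$ as $N\to\infty$.
\item If $a=b=0$, then $\kappa>0$ and $q\equiv1-\theta$. Take $v=N\mathbf e$. Then $q_v\to q$ uniformly on $[\eps,\bar R[$.
\end{itemize}
In each case, \eqref{EqScale} equals or tends to $(S(R_0)-S(\eps))/(S(\bar R)-S(\eps))$. Letting $\eps\to0$ proves (ii).

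When $b>0$, using $v^*$ up to the first zero $\tau$ of $R$ gives a positive solution of \eqref{EqZ} on $[0,\tau[$, hence a time-consistent policy. For it, $\P(\tau=\infty)$ is at least \eqref{EqScale} for every $\eps$. This proves (iii).
\end{proof}

\subsection{Effect of reserves and of incompleteness}

\begin{Corollary}
Assume $d<n$ and $\kappa+a+b/\theta>0$. Then $1-\Psi(R_0)\sim C R_0^\theta$ as $R_0\to0$, for some $C>0$. For large reserves there are three regimes.
\begin{itemize}
\item If $\kappa>0$, then $\Psi(R_0)=0$ exactly when $R_0\ge1/\kappa$.
\item If $\kappa=0$, then $\log\Psi(R_0)\sim-(a+b)R_0$.
\item If $\kappa<0$, then $1<q(\infty)<\infty$ and $\Psi(R_0)\sim C'R_0^{1-q(\infty)}$, for some $C'>0$.
\end{itemize}
\end{Corollary}

\begin{proof}
By \eqref{EqQ}, $q(x)=1-\theta+O(x)$ at $0$. At infinity, $q(x)\sim(a+b)x$ if $\kappa=0$, and $q(x)=q(\infty)+O(1/x)$ if $\kappa<0$. It remains to insert these estimates in \eqref{EqPsi}.
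\end{proof}

\paragraph{Comparison with a complete market.}
Suppose that $a>0$, $\kappa+a>0$ and $R_0<\bar R$. If $d=n$, then $v^\perp=0$, and the restriction $\hat q\ge1-\theta$ in \eqref{EqDrift} becomes $\hat q>0$. The same proof applies with $q^c(x)=ax/(1-\kappa x)$, and returns Browne's formula \cite{Bro}:
\[
\Psi^c(R_0)=(1-\kappa R_0)^{1+a/\kappa},\qquad\text{or }e^{-aR_0}\text{ if }\kappa=0 .
\]
For the same $\kappa$ and $a$, we have $q\ge q^c$, with strict inequality near $0$. The ratio of the two scale densities is therefore nonincreasing, and strictly decreasing near $0$. It follows that $\Psi(R_0)<\Psi^c(R_0)$.

This holds even if $b=0$, when the extra noise affects neither the assets nor the pensioners. For small reserves, the best survival probability has order $R_0^\theta$ instead of $R_0$. The gain comes from the term $\frac{1-\theta}2R\|v^\perp\|^2$ in \eqref{EqR}, and it is obtained by exposing the supplement to unhedgeable noise.

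\begin{Example}
Let $\theta=1/2$, $\chi=0$, $\kappa=0$ and $\eta\neq0$, so that $a=\|\eta\|^2/2$ and $b=0$. The power criterion with zero volatility depletes the fund with certainty, after exactly $R_0$ years. For $d<n$, Theorem \ref{ThExplicit} gives
\[
\Psi(R_0)=\begin{cases}1-\sqrt{aR_0/2}&\text{if }aR_0\le1/2,\\[1mm] \frac12e^{1/2-aR_0}&\text{if }aR_0\ge1/2.\end{cases}
\]
With $\|\eta\|=0.4$ and $R_0=25$ years, the same initial fund and pension are compatible with a depletion probability of about $11\%$.
\end{Example}

\bigskip
\paragraph{Conclusion}
Time consistency restricts the lifetime of a pension policy, whichever criterion the planner adopts. For pensioners with power utility and $\theta\in]0,1[$, in an incomplete market, the game \eqref{EqGame} describes this restriction exactly, up to an arbitrarily small error. With constant coefficients, minimizing the depletion probability gives an explicit rule for choosing the volatility of the criterion. For other pensioners' utilities, we have found the best survival probability only under Assumption \ref{HypI} and with a free initial pension. The case of a prescribed initial pension remains open for them.

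\begin{thebibliography}{BMZ26}
\bibitem[BC77]{BC} J.~R. Baxter and R.~V. Chacon. Compactness of stopping times. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 40, 1977.
\bibitem[BMZ26]{BMZ} Z.~Bensaid, A.~Matoussi and T.~Zariphopoulou. Forward recursive aggregator systems and the forward Epstein--Zin recursive paradigm. arXiv:2609.17053, 2026.
\bibitem[Bro97]{Bro} S.~Browne. Survival and growth with a liability: optimal portfolio strategies in continuous time. \emph{Math. Oper. Res.}, 22, 1997.
\bibitem[BY11]{BY} E.~Bayraktar and V.~R. Young. Proving regularity of the minimal probability of ruin via a game of stopping and control. \emph{Finance Stoch.}, 15, 2011.
\bibitem[EHM18]{EHM} N.~El Karoui, C.~Hillairet and M.~Mrad. Consistent utility of investment and consumption: a forward/backward SPDE viewpoint. \emph{Stochastics}, 90, 2018.
\bibitem[EK81]{EK} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Math.} 876. Springer, 1981.
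\bibitem[EM13]{EM} N.~El Karoui and M.~Mrad. An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. \emph{SIAM J. Financial Math.}, 4, 2013.
\bibitem[HKM22]{HKM} C.~Hillairet, S.~Kaaka\"i and M.~Mrad. Time-consistent pension policy with minimum guarantee and sustainability constraint. arXiv:2207.01536, 2022.
\bibitem[K\"al20]{Kal} S.~K\"allblad. Black's inverse investment problem and forward criteria with consumption. \emph{SIAM J. Financial Math.}, 11, 2020.
\bibitem[MZ09]{MZ} M.~Musiela and T.~Zariphopoulou. Portfolio choice under dynamic investment performance criteria. \emph{Quant. Finance}, 9, 2009.
\bibitem[Nut10]{Nutz} M.~Nutz. The opportunity process for optimal consumption and investment with power utility. \emph{Math. Financ. Econ.}, 3, 2010.
\bibitem[PS85]{PS} V.~C. Pestien and W.~D. Sudderth. Continuous-time red and black: how to control a diffusion to a goal. \emph{Math. Oper. Res.}, 10, 1985.
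\bibitem[Sio58]{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[You04]{You} V.~R. Young. Optimal investment strategy to minimize the probability of lifetime ruin. \emph{N. Am. Actuar. J.}, 8, 2004.
\end{thebibliography}

\end{document}
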